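# Blow-Up Thresholds for Geodesic Skeleton Closure on Positive Definite Matrices and Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The flow matching method GCL-FM trains a latent set to be closed under tangent-space simplices $\exp_{z_0}(\sum_i u_i\log_{z_0}z_i)$. Its convexity guarantee needs the hull generated by these simplices to be bounded. We determine how far this requirement can be met in two families of symmetric spaces. For a set of $n\times n$ positive definite matrices of determinant one, let $a$ and $b$ be the suprema of the operator and Frobenius norms of their logarithms. The hull is bounded if $ab$ is below an absolute constant. If the set is orthogonally invariant and $ab$ exceeds another absolute constant, the hull is the entire space. In particular, the orthogonal conjugates of one matrix with condition number $1+O(n^{-1/4})$ can generate the entire space, and the exponent $1/4$ is optimal. In hyperbolic space of curvature $-1$ we find the exact threshold, with no symmetry assumption. A set not contained in a geodesic has a bounded hull if and only if its circumradius is at most $R_*\approx3.6046$. Otherwise its hull is the whole subspace it spans.

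## 1. Introduction

Generative models that interpolate in a latent manifold need a latent set that contains its own interpolants. Geodesic convex hulls are hard to sample, so GCL-FM (Anonymous, 2026) uses a proxy. It maps $k+1$ points to the tangent space at one of them, takes a convex combination there, and maps back. Training encourages closure under these simplices, whose union is called the *geodesic $k$-skeleton*.

Let $G_S$ be the smallest superset of $S$ closed under this operation. Proposition 4.4 of that paper bounds the distance from $G_S$ to $S$ by $\delta_k+O(1/\sqrt{k+1})$, where $\delta_k$ is the error after one round of simplices. Its formal version assumes that $G_S$ lies in a ball, and the accompanying discussion treats this as automatic on Hadamard manifolds.

We show that it is not automatic, and we locate where it stops being true. Beyond that point the distance from $G_S$ to $S$ is infinite, so no choice of constant or rate in $k$ can extend the guarantee. Table 1 compares our results with earlier work.

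*Table 1. When is the skeleton hull bounded?*

| Space | Earlier work (Scieur et al., 2023) | This paper |
|---|---|---|
| Positive definite, determinant one | In small geodesic balls | If $ab\lesssim1$. For orthogonally invariant sets, only then. |
| Hyperbolic | In small geodesic balls | Exactly when $S$ is collinear or has circumradius at most $R_*$ |

**Our contributions** are the following.

(1.) For orthogonally invariant sets of positive definite matrices, we show that the product $ab$ decides between a bounded hull and the whole space, up to absolute constants. The largest proper invariant skeleton-closed sets have radius of order $n^{1/4}$, although geodesic balls blow up at a constant radius.

(2.) In hyperbolic space we decide boundedness for every set. The critical circumradius is explicit and is the same in all dimensions.

(3.) We prove that $\delta_k$ is at least about a quarter of the diameter for large compact hyperbolic sets that are not close to a geodesic. This includes geodesically convex sets.

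## 2. Related Works

**Tangent-Space Convex Combinations.** Kristály et al. (2016) show that the tangent-space hull at a fixed base point agrees with the geodesic convex hull for all sets only when the Hadamard manifold is flat. Afsari et al. (2013) relate these combinations to convex hulls in constant nonnegative curvature, and use them to confine the iterates of a center-of-mass algorithm. We ask whether the discrepancy stays bounded when the operation is repeated with moving base points.

**Convex Logarithmic Images.** A set is skeleton-closed when its logarithmic image at each of its points is convex. This is $c$-convexity of the set with respect to itself for the cost $d^2/2$ (Ma et al., 2005). The closest work is Scieur et al. (2023), who prove that sufficiently small balls have strongly convex logarithmic images. That gives a sufficient condition for a bounded hull. We give matching necessary and sufficient conditions, and in the matrix case our sufficient condition reaches far beyond small balls.

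**Techniques.** Criscitiello & Boumal (2023) bound the acceleration of images of straight lines under the exponential map. We use the same quantity in exact form. Our deformation arguments adapt the sliding method from elliptic equations (Berestycki & Nirenberg, 1991), and our use of contact points comes from the classical proof of Jung's theorem.

## 3. Preliminaries

### 3.1. Skeleton Closure

Let $M$ be a Hadamard manifold. Following Definition 4.2 of Anonymous (2026), set

$$S_k(S)=\Big\{\exp_{z_0}\Big(\sum_{i=1}^k u_i\log_{z_0}z_i\Big): z_i\in S,\ u_i\ge0,\ \sum_i u_i\le1\Big\},\qquad \delta_k(S)=\sup_{z\in S_{k+1}(S)}d(z,S).$$

Call $K$ *skeleton-closed* if $\log_zK$ is convex for every $z\in K$. For each $k\ge2$ this is equivalent to $S_k(K)\subset K$. The *skeleton hull* $G_S$ of a nonempty set $S$ is its smallest skeleton-closed superset. The word "closed" on its own is topological.

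Skeleton-closed sets are geodesically convex, and include the complete totally geodesic submanifolds. The property is preserved by intersections, products, closures, isometries and constant rescaling of the metric. If $G_S$ is dense in $M$, then $G_S=M$, since a dense convex subset of $T_zM$ is all of $T_zM$.

### 3.2. The Two Spaces

Hyperbolic space $\mathbb H^n$ has curvature $-1$. The circumradius $\operatorname{rad}(S)$ is the radius of the smallest closed ball containing $S$, or $\infty$ if there is none. The *span* of $S$ is the smallest complete totally geodesic subspace containing it.

Let $\mathcal P_n$ be the real positive definite $n\times n$ matrices with the affine-invariant metric $\operatorname{tr}(X^{-1}UX^{-1}V)$ (Bhatia, 2007). Congruences and inversion are isometries, and

$$\exp_Z(Z^{1/2}HZ^{1/2})=Z^{1/2}e^HZ^{1/2}.$$

The space splits as $\mathcal P_n^1\times\mathbb R$, where $\mathcal P^1_n$ consists of the matrices of determinant one. Write $\|\cdot\|$ for the operator norm and put

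$$a(S)=\sup_{X\in S}\|\log X\|,\qquad b(S)=\sup_{X\in S}\|\log X\|_F=\sup_{X\in S}d(I,X).$$

We call $S$ *invariant* if $QSQ^\top=S$ for all orthogonal $Q$.

## 4. Main Results

All proofs are in Appendix A.

### 4.1. The Threshold for Positive Definite Matrices

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that the following holds for all $n\ge2$ and all nonempty $S\subset\mathcal P_n^1$.*

*(i) If $a(S)b(S)\le c_0$, then $a(G_S)\le3a(S)$ and $b(G_S)\le3b(S)$.*

*(ii) If $S$ is invariant and $a(S)b(S)\ge2\cdot10^5$, then $G_S=\mathcal P_n^1$.*

The idea behind (ii) is an exchange between eigenvalues. Suppose the top log-eigenvalue is $\lambda$ and another one is free to move by $\pm\eta$. Giving up that freedom raises $\lambda$ by a constant times $\lambda^3\eta^2$, which lowers $\lambda^{-2}$ by a constant times $\eta^2$. Each eigenvalue can be used once, so blow-up occurs when $b^2\gg a^{-2}$. Part (i) uses a barrier function to show that no other sequence of simplices does substantially better.

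**Corollary 4.2.** *There are absolute constants $c_1,C_1>0$ with the following properties for $n\ge2$.*

*(i) Let $2\le p\le\infty$, and let $S=\{X\in\mathcal P^1_n:\|\log X\|_p\le r\}$ be a ball for the Schatten $p$-norm. Then $G_S$ is bounded if $r\le c_1n^{\frac1{2p}-\frac14}$, and $G_S=\mathcal P^1_n$ if $r\ge C_1n^{\frac1{2p}-\frac14}$.*

*(ii) The supremum of $b(K)$ over invariant skeleton-closed sets $K\subsetneq\mathcal P^1_n$ lies between $c_1n^{1/4}$ and $C_1n^{1/4}$.*

### 4.2. The Exact Threshold in Hyperbolic Space

Define

$$q(r)=\frac{N(r)}{D(r)}=\frac{r\sinh r-4\cosh r-4-r^2}{r\sinh r\cosh r-2\sinh^2r+r^2},\qquad q_*=\max_{r>0}q(r),\qquad \sinh^2R_*=\frac1{q_*}.$$

Numerically, $R_*\approx3.6046$.

**Theorem 4.3.** *Let $n\ge2$, and let $S\subset\mathbb H^n$ not be contained in a geodesic.*

*(i) Every closed ball of radius at most $R_*$ is skeleton-closed. Hence $\operatorname{rad}(S)\le R_*$ implies $\operatorname{rad}(G_S)=\operatorname{rad}(S)$.*

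*(ii) If $\operatorname{rad}(S)>R_*$, then $G_S$ is the span of $S$.*

The constant comes from a curvature computation for circles. The main work is to show that no other shape, however thin, stays bounded beyond it.

### 4.3. A Lower Bound on the Skeleton Error

One could instead read $G_S$ in the GCL-FM guarantee as the ordinary geodesic convex hull, which is bounded whenever $S$ is. The obstruction then moves to the term $\delta_k$.

**Proposition 4.4.** *Let $S\subset\mathbb H^n$ be compact, with diameter $L=d(p,p')$ for some $p,p'\in S$. Suppose that a point of $S$ has distance at least $1$ from the line $pp'$. Then for every $k\ge1$,*

$$\tfrac14L-\log L-4\le\delta_k(S)\le L.$$

Thus for large $L$ no training procedure can make $\delta_k$ small on such a set.

## 5. Examples

**Nearly Isotropic Covariances.** Let $n$ be even. Let $S$ consist of all matrices with $n/2$ eigenvalues $e^a$ and $n/2$ eigenvalues $e^{-a}$, so that $a(S)b(S)=a^2\sqrt n$. The ordinary convex hull stays between $e^{-a}I$ and $e^aI$. For $a=450n^{-1/4}$ the condition number tends to one, yet $G_S=\mathcal P^1_n$. By Corollary 4.2, this is impossible for large $n$ with condition numbers $1+o(n^{-1/4})$.

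**Three Noisy Points.** Take two points of $\mathbb H^2$ at distance $7.22$, together with their midpoint. Their hull is a segment. If the midpoint moves off the line by any positive amount, the hull becomes the whole plane.

## 6. Conclusion and Limitation

Skeleton closure limits the size of a latent set. For invariant sets of positive definite matrices the limit is $ab\asymp1$. For non-collinear sets in hyperbolic space it is exactly $\operatorname{rad}(S)=R_*$. The positive halves of both theorems give regions to which an encoder can be restricted so that the hull stays bounded.

The constants in Theorem 4.1 are not optimized, and its blow-up half uses orthogonal invariance. We do not bound the number of rounds needed to reach a given point. The GCL-FM experiments use Euclidean and spherical latent spaces, to which our obstructions do not apply.

## A. Proofs for Theoretical Results

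The proof of Theorem 4.1(ii) uses Theorem 4.3, which is proved independently in Section A.4.

### A.1. Two Local Lemmas

A *$z$-line* is a curve $s\mapsto\exp_z(v+sw)$. Since $\exp_z$ is a diffeomorphism, there is a $z$-line with any prescribed initial point and velocity.

**Lemma A.1.** *Let $K$ be skeleton-closed, let $z\in K$, and let $\gamma$ be a $z$-line with $\gamma(0)=x$. Let $F$ be smooth near $x$, with $F(x)=0$ and $\{F<0\}\subset K$ near $x$. If $(F\circ\gamma)'(0)=0$ and $(F\circ\gamma)''(0)<0$, then $x\in\operatorname{int}K$.*

*Proof.* For small $s>0$, both $\gamma(\pm s)$ are interior points of $K$. So $\log_zx$ is the midpoint of two interior points of the convex set $\log_zK$. □

**Lemma A.2.** *Let $x,z\in\mathbb H^2$ have distance $r>0$. Let $e_1,e_2$ be an orthonormal basis at $x$, with $e_1$ pointing away from $z$. The $z$-line through $x$ with velocity $v_1e_1+v_2e_2$ has covariant acceleration*

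$$-A(r)v_2^2\,e_1+B(r)v_1v_2\,e_2,\qquad A=\coth r-\frac r{\sinh^2r},\quad B=2\coth r-\frac2r.$$

*The functions $A,B$ are strictly increasing, $0<B-A\le2r^3/45$, and $A\ge r/2$ for $r\le1$.*

*Proof.* In polar coordinates about $z$, a $z$-line satisfies the Euclidean equations $\ddot r=r\dot\theta^2$ and $\ddot\theta=-2\dot r\dot\theta/r$. The hyperbolic acceleration is

$$(\ddot r-\sinh r\cosh r\,\dot\theta^2)\partial_r+(\ddot\theta+2\coth r\,\dot r\dot\theta)\partial_\theta.$$

Substituting $v_1=\dot r$ and $v_2=\dot\theta\sinh r$ gives the formula.

We have $A'=2(r\coth r-1)/\sinh^2r>0$ and $B'=2/r^2-2/\sinh^2r>0$. Since $A=(r\coth r)'$, the expansion $r\coth r=1+\sum_{j\ge1}2r^2/(r^2+\pi^2j^2)$ gives

$$A=\sum_{j\ge1}\frac{4r\pi^2j^2}{(r^2+\pi^2j^2)^2},\qquad B-A=\sum_{j\ge1}\frac{4r^3}{(r^2+\pi^2j^2)^2}.$$

Hence $0<B-A\le4r^3/90$, and $A\ge\frac23r(1+\pi^{-2})^{-2}\ge r/2$ for $r\le1$. □

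### A.2. Proof for Theorem 4.1

Write $a=a(S)$ and $b=b(S)$. We may assume $a>0$.

**Part (i).** Since $a\le b$, we have $a\le\sqrt{c_0}$, so we may take $a$ small. All implied constants below are absolute. Put

$$\Phi(X)=\frac{\|X-I\|^2}{a^2}+\frac{\|X-I\|_F^2}{b^2},\qquad K=\{X\in\mathcal P_n:\Phi(X)\le4\}.$$

For small $a$ we have $S\subset K$, $a(K)\le3a$ and $b(K)\le3b$. It suffices to show that $K$ is skeleton-closed.

Let $Z\in K$, and let $X(s)=Z^{1/2}e^{(1-s)H_0+sH_1}Z^{1/2}$ be a nonconstant $Z$-line with $X(0),X(1)\in K$. Then $\|H_0\|,\|H_1\|=O(a)$, so $\|X(s)-I\|=O(a)$ on $[0,1]$. We show that $\Phi(X(s))$ has no local maximum in $(0,1)$.

*Step 1: derivatives of the line.* Fix $s_0\in(0,1)$. Write $X=X(s_0)$, and let $X',X''$ be the derivatives at $s_0$. Congruence by $X^{-1/2}$ is an isometry, so

$$X(s_0+s)=X^{1/2}E(s)X^{1/2},\qquad E(s)=e^{W/2}e^{-W+sV}e^{W/2}.$$

Here $e^W=X^{-1/2}ZX^{-1/2}$, so $\|W\|=O(a)$, and $V\ne0$ is symmetric. Put $V_t=e^{tW}Ve^{-tW}$. Duhamel's formula, with all integration variables in $[-\frac12,\frac12]$, gives

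$$U:=E'(0)=\int V_t\,dt,\qquad E''(0)=2\iint_{u<t}V_tV_u\,du\,dt=U^2+\iint_{u<t}[V_t,V_u]\,du\,dt.\tag{1}$$

In operator norm, $U=V+O(a^2\|V\|)$ and

$$[V_t,V_u]=(u-t)[V,[W,V]]+\tfrac12(u^2-t^2)[V,[W,[W,V]]]+O(a^3\|V\|^2).$$

The middle term integrates to zero, by the symmetry $(t,u)\mapsto(-u,-t)$. The coefficient $u-t$ integrates to $-1/6$. Therefore

$$E''(0)=U^2-\tfrac16\big(2UWU-U^2W-WU^2\big)+O(a^3\|V\|^2).\tag{2}$$

*Step 2: the operator norm.* Choose a unit vector $e$ with $(X-I)e=ye$ and $|y|=\|X-I\|=O(a)$. Let $\varphi(s)=|(X(s_0+s)-I)e|^2$. Then

$$\varphi''(0)=2(1+y)|X^{1/2}Ue|^2+2y(1+y)\langle e,E''(0)e\rangle.$$

The matrix $U$ is symmetric, and each explicit term of (2) begins or ends with $U$. Hence

$$|\langle e,E''(0)e\rangle|\le|Ue|^2+O(a\|V\|\,|Ue|)+O(a^3\|V\|^2).$$

For small $a$, completing the square gives

$$\varphi''(0)\ge\tfrac12|Ue|^2-O(a^2\|V\|\,|Ue|)-O(a^4\|V\|^2)\ge-Ca^4\|V\|^2$$

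with an absolute constant $C$.

*Step 3: the Frobenius norm.* Let $\psi(s)=\|X(s_0+s)-I\|_F^2$. We have $\|V_t-V\|_F=O(a\|V\|_F)$. By (1), $\|X'\|_F=(1+O(a))\|V\|_F$, and $X''$ has nuclear norm $O(\|V\|_F^2)$. Thus, for small $a$,

$$\psi''(0)=2\|X'\|_F^2+2\operatorname{tr}((X-I)X'')\ge\|V\|_F^2.$$

Finally, $\Phi(X(s_0+s))\ge\varphi(s)/a^2+\psi(s)/b^2$, with equality at $s=0$. The second derivative of the right side at $0$ is at least $(b^{-2}-Ca^2)\|V\|_F^2$, which is positive when $Cc_0^2<1$. So $s_0$ is not a local maximum, and $X(s)\in K$ on $[0,1]$. □

For part (ii) we first prove the exchange between two eigenvalues.

**Lemma A.3.** *Let $K\subset\mathcal P_2$ be closed, invariant and skeleton-closed, and let $\Sigma=\{(x,y):\operatorname{diag}(e^x,e^y)\in K\}$. Let $0<\lambda\le8$ and $J=[m-\eta,m+\eta]\subset[-\lambda/4,\lambda/4]$. If $[\lambda/2,\lambda]\times J\subset\Sigma$, then*

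$$(\lambda+10^{-6}\lambda^3\eta^2,\ m)\in\Sigma.$$

*Proof.* Assume $\eta>0$ and put $\beta=10^{-6}\lambda^3$. Write $X=e^tP$ with $\det P=1$. With half the affine-invariant metric, $\mathcal P_2^1$ is $\mathbb H^2$, and orthogonal conjugation gives all rotations about $I$. The log-eigenvalues of $X$ are $x=t+\rho$ and $y=t-\rho$, where $\rho=d_{\mathbb H^2}(I,P)$.

For $\lambda-\beta\eta^2\le\alpha\le\lambda$, let

$$U_\alpha=\{(x,y):y\in J,\ \lambda/2\le x\le\alpha+\beta(\eta^2-(y-m)^2)\}.$$

All these $\alpha$ exceed $\lambda/2$. For the smallest one, $U_\alpha$ lies in the given rectangle. Let $\alpha$ be the largest value with $U_\alpha\subset\Sigma$. If $\alpha=\lambda$ we are done, so suppose $\alpha<\lambda$.

Take a point $(x,y)$ on the parabolic side of $U_\alpha$ with $|y-m|<\eta$, and let $(P,t)$ be the corresponding diagonal matrix. We show that it is interior to $K$. Here $\rho\ge\lambda/8$. So $T=\tanh\rho\ge\lambda\tanh(1)/8$, which gives $\beta\le T^3/800$.

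Choose an orthonormal basis at $P$ with $\nabla\rho=(e_1+e_2)/\sqrt2$, and let $P'=\exp_P(-Te_1)$. Since $\tanh(T/2)\le T/\sqrt2$, the law of cosines gives

$$\cosh d(I,P')=\cosh\rho\cosh T-\tfrac1{\sqrt2}\sinh\rho\sinh T\le\cosh\rho.$$

By invariance and convexity, $K$ contains the disc of radius $\rho$ about $I$ at level $t$. Hence $z=(P',t)\in K$.

Consider a $z$-line through $(P,t)$ whose hyperbolic velocity is $\nabla\rho+\epsilon(e_2-e_1)/\sqrt2$, where $\epsilon=T^2/(4\sqrt2)$. Along it, $\rho'=1$ and $t''=0$ at time zero. Lemma A.2 with $r=T$ gives

$$\rho''=\frac{\epsilon^2}{T}+\frac{B(1-\epsilon^2)-A(1+\epsilon)^2}{2\sqrt2}\le\frac{\epsilon^2}T+\frac{2T^3/45-T\epsilon}{2\sqrt2}=\Big(\frac1{45\sqrt2}-\frac1{32}\Big)T^3\le-\frac{T^3}{65}.$$

Let $F=x+\beta(y-m)^2-\alpha-\beta\eta^2$, regarded as a function of the matrix. It is smooth near $(P,t)$, and $\{F<0\}\subset K$ there. Put $\omega=2\beta(y-m)$, so that $|\omega|<1/10$. Choose the remaining velocity component to be $t'=(\omega-1)/(1+\omega)$. Then $F'=0$ and $y'=-2/(1+\omega)$, and

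$$F''=(1-\omega)\rho''+\frac{8\beta}{(1+\omega)^2}\le T^3\Big(-\frac{0.9}{65}+\frac1{81}\Big)<0.$$

By Lemma A.1, the point is interior to $K$.

Near the two ends $(\alpha,m\pm\eta)$ of the parabola, the strip $\mathbb R\times J$ lies in the given rectangle, because $\lambda/2<\alpha<\lambda$. Thus $\Sigma$ contains a neighborhood, within the strip, of the whole compact parabolic side. So $\alpha$ can be increased, a contradiction. □

**Part (ii).** Suppose that $S$ is invariant and $G_S\ne\mathcal P_n^1$. We prove $ab<2\cdot10^5$. The set $K=\{e^tX:t\in\mathbb R,\ X\in\overline{G_S}\}$ is a proper, closed, invariant, skeleton-closed subset of $\mathcal P_n$. Put

$$\Sigma=\{x\in\mathbb R^n:e^{\operatorname{diag}x}\in K\}.$$

This is a proper closed convex set. It is invariant under permutations and under adding multiples of $\mathbf 1=(1,\dots,1)$. If we free one $2\times2$ principal block of a diagonal matrix and fix the other entries, we obtain a totally geodesic copy of $\mathcal P_2$. We call it a *slice*.

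*Step 1: every $x\in\Sigma$ satisfies $x_i-x_j\le2R_*<8$.* Otherwise the $(i,j)$ slice of $K$ through $x$ contains a hyperbolic circle of radius greater than $R_*$. By Theorem 4.3 it contains the whole plane of that circle. So $\Sigma$ contains a line in direction $e_i-e_j$. A closed convex set is invariant under translation along any line it contains. Permutations and $\mathbf 1$ then give $\Sigma=\mathbb R^n$, a contradiction. In particular $a<8$, and $\overline S$ is compact.

*Step 2: $\Sigma$ contains a box.* Let $h\in\Sigma$ have sum zero, and let $\theta\in[0,\frac12]^n$ have mean $\bar\theta$. The matrix

$$\Theta_{ij}=\theta_i\mathbf 1_{i=j}+\frac{1-\theta_i-\theta_j+\bar\theta}{n}$$

is doubly stochastic, and $(\Theta h)_i=\theta_ih_i-\frac1n\sum_j\theta_jh_j$. By Birkhoff's theorem, $\Theta$ is a convex combination of permutation matrices. Hence $(\theta_ih_i)_i\in\Sigma$.

Choose log-spectra $h,h'$ of matrices in $\overline S$ with $\|h\|_\infty=a$ and $\|h'\|_2=b$. After a permutation, and after replacing $S$ by $S^{-1}$ if necessary, $h_1=a$. Let $J_i$ be the interval between $0$ and $h'_i/16$. Write $m_i$ for its midpoint and $\eta_i=|h_i'|/32$ for its half-length. Averaging the points just obtained from $h$ and from $h'$ gives

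$$[0,a/4]\times\{0\}\times J_3\times\dots\times J_n\subset\Sigma.$$

*Step 3: use one eigenvalue at a time.* Put $\lambda_2=a/4$ and $\lambda_j=\lambda_{j-1}+10^{-6}\lambda_{j-1}^3\eta_j^2$. We claim that for $2\le j\le n$,

$$[0,\lambda_j]\times\{0\}\times\{m_3\}\times\dots\times\{m_j\}\times J_{j+1}\times\dots\times J_n\subset\Sigma.$$

The case $j=2$ is Step 2. Assume the claim for $j-1$. Step 1 gives $\lambda_{j-1}<8$, and $|h'_j|\le a$ gives $J_j\subset[-\lambda_{j-1}/4,\lambda_{j-1}/4]$. For each choice of the later coordinates, apply Lemma A.3 in the $(1,j)$ slice. Convexity then gives the claim for $j$.

The number $\xi=10^{-6}\lambda_{j-1}^2\eta_j^2$ is at most $1/2$, so $(1+\xi)^{-2}\le1-\xi$. Hence $\lambda_j^{-2}\le\lambda_{j-1}^{-2}-10^{-6}\eta_j^2$. Summing over $j$,

$$\frac{16}{a^2}\ge10^{-6}\sum_{j\ge3}\eta_j^2\ge10^{-6}\,\frac{b^2-2a^2}{1024}.$$

Therefore $a^2b^2\le16384\cdot10^6+2\cdot8^4<(2\cdot10^5)^2$. □

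### A.3. Proof for Corollary 4.2

For the Schatten ball,

$$r/2\le a\le r,\qquad \tfrac12rn^{1/2-1/p}\le b\le rn^{1/2-1/p}.$$

The upper bounds are standard norm comparisons. For the lower bounds, take log-spectra with respectively $2$ and $2\lfloor n/2\rfloor$ nonzero entries, of equal size and alternating sign. Thus $ab\asymp r^2n^{1/2-1/p}$, and (i) follows from Theorem 4.1.

If $K$ is proper, invariant and skeleton-closed, then $b(K)^2\le\sqrt n\,a(K)b(K)<2\cdot10^5\sqrt n$. Conversely, the hull of the ball with $p=\infty$ and $r=c_1n^{-1/4}$ is bounded and invariant, and has $b\ge\frac12c_1n^{1/4}$. Adjusting the constants gives (ii). □

### A.4. Proof for Theorem 4.3

**Lemma A.4.** *The function $q$ attains its maximum at some $r_*\in(5.26,5.27)$, and $0.002963<q_*<0.002967$.*

*Proof.* We have $D=r\sinh^2r\,(B-A)>0$. Direct evaluation gives these rounded values.

| $r$ | $N$ | $N'$ | $D$ | $D'$ |
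|---|---|---|---|---|
| 5.26 | 89.5717 | 207.006 | 30223.7 | 69662.9 |
| 5.27 | 91.6574 | 210.143 | 30928.3 | 71259.0 |

So $(\log q)'=N'/N-D'/D$ exceeds $0.005$ at $5.26$ and is below $-0.01$ at $5.27$. Let $r_*$ be a critical point between them.

Descartes' rule for entire power series says that the number of positive zeros, with multiplicity, is at most the number of sign changes in the coefficients (Pólya & Szegő, 1976, Part V). For $\mu=q(r_*)>0$, the series

$$N-\mu D=-8-2r^2+\sum_{j\ge3}\frac{(2j-4)(1-4^{j-1}\mu)}{(2j)!}r^{2j}$$

has at most two sign changes. So $r_*$ is its only positive zero, and has multiplicity exactly two. The series is negative near $0$, hence $q\le q(r_*)$ everywhere.

The four tabulated functions increase on $[5.26,5.27]$. On that interval, therefore,

$$(\log q)'\le\frac{N'(5.27)}{N(5.26)}-\frac{D'(5.26)}{D(5.27)}<0.1.$$

Thus $0.002963<q(5.26)\le q_*\le e^{0.001}q(5.26)<0.002967$. □

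**Curves of Constant Curvature.** Let $\Gamma$ be a unit-speed curve of constant geodesic curvature $\kappa>0$ in $\mathbb H^2$. Let $\nu$ be its inner normal, toward which it bends, and put $\mu=\kappa^2-1$. In the hyperboloid model, $\Gamma''=\Gamma+\kappa\nu$ and $\nu'=-\kappa\Gamma'$. Let $\operatorname{sn}$ solve $f''=-\mu f$ with $f(0)=0$ and $f'(0)=1$. Then

$$\Gamma(s)=\Gamma(0)+\operatorname{sn}(s)\Gamma'(0)+2\operatorname{sn}^2(s/2)\big(\Gamma(0)+\kappa\nu(0)\big).$$

Let $r>0$ be the length of the chord from $\Gamma(0)$ to $\Gamma(s)$, and let $c$ be the cosine of its angle with $\nu(0)$. Comparing components gives

$$\sinh^2(r/2)=\operatorname{sn}^2(s/2),\qquad c=\kappa\tanh(r/2).\tag{3}$$

Let $F$ be the local signed distance from $\Gamma$, negative on the inner side. Take $x\in\Gamma$ and any point $z$ at distance $r$ from $x$, in a direction making cosine $c$ with $\nu$. By Lemma A.2, the $z$-line $\gamma$ with unit velocity tangent to $\Gamma$ at $x$ satisfies

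$$(F\circ\gamma)''(0)=\kappa-\Lambda(r,c),\qquad\Lambda(r,c)=A(r)c^3+B(r)c(1-c^2).\tag{4}$$

Put $t=\tanh(r/2)$. Then $Bt-1=t^2-2t/r$ and $N+D=(1+\cosh r)^2(rt-2)$. Together these give $Bt-1=(B-A)t^3(1+q)$. If $z$ also lies on $\Gamma$, then $c=\kappa t$ by (3), and so

$$\kappa-\Lambda(r,c)=\kappa(B-A)t^3\big(\mu-q(r)\big).\tag{5}$$

**Part (i).** First take a disc of radius $0<R\le R_*$ in $\mathbb H^2$. Its boundary has $\mu=1/\sinh^2R\ge q_*$. Let $z$ be an interior point and $x$ a boundary point. Extend the segment from $x$ through $z$ to a chord of length $r'>r=d(x,z)$. The cosine $c\in(0,1]$ is unchanged. Monotonicity of $A$ and $B$, followed by (5), gives

$$\Lambda(r,c)<\Lambda(r',c)\le\kappa.$$

By (4), every $z$-line tangent to the circle lies outside the disc to second order. So the image of the circle under $\log_z$ is a smooth simple closed curve of positive curvature, and it bounds a convex set.

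In $\mathbb H^n$, the logarithmic image of the ball is obtained by revolving this convex set about its axis of symmetry, so it is convex. Hence the open ball is skeleton-closed, and so is its closure. □

The next lemma shows that a long chord inflates to an arc of nearly critical curvature. An *arc* has constant curvature and, if it is circular, is at most a semicircle.

**Lemma A.5.** *Let $K\subset\mathbb H^2$ be closed and skeleton-closed, with nonempty interior. Let $p,p'\in K$ have distance $\ell$, where $\sinh^2(\ell/2)>167$. Every arc from $p$ to $p'$ of curvature $0<\kappa<\coth R_*$ lies in $\operatorname{int}K$, except possibly for its endpoints.*

*Proof.* Fix a side of the chord. For each $0\le\kappa\le\coth(\ell/2)$ there is one arc $\Gamma_\kappa$ on that side. Let $\Omega_\kappa$ be the compact region between it and the chord. It depends continuously on $\kappa,p,p'$.

*Step 1: if $0<\kappa<\coth R_*$ and $\Omega_\kappa\subset K$, then the conclusion holds.* We have $-1<\mu<q_*$. Let $m$ be the distance from the midpoint of $\Gamma_\kappa$ to either endpoint, and put $y=\sinh^2(m/2)$. Equation (3) and the double-angle formula for $\operatorname{sn}$ give

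$$4y(1-\mu y)=\sinh^2(\ell/2)>167.\tag{6}$$

Set $\mu_0=-1$. Each row of the following table satisfies $q(r_j)\ge\mu_j$ and $\sinh^2(r_j/2)\le y_j$.

| $j$ | $r_j$ | $q(r_j)$, rounded | $\mu_j$ | $y_j$ | $4y_j(1-\mu_{j-1}y_j)$ |
|---|---|---|---|---|---|
| 1 | 3.2 | −0.1262 | −0.13 | 5.65 | < 151 |
| 2 | 4 | −0.0133 | −0.014 | 13.16 | < 143 |
| 3 | 4.6 | 0.0007 | 0 | 24.38 | < 131 |
| 4 | 5.1 | 0.00288 | 0.0028 | 40.51 | < 163 |
| 5 | $r_*$ | $q_*$ | $q_*$ | 48.11 | < 167 |

Choose $j$ with $\mu_{j-1}\le\mu<\mu_j$. The function $4y(1-\mu_{j-1}y)$ increases on $[0,y_j]$ and is at least $4y(1-\mu y)$. So (6) forces $y>y_j$, and hence $m>r_j$.

Let $x\in\Gamma_\kappa$ not be an endpoint. By (3), chord length increases with arc length, so one endpoint is at distance at least $m$ from $x$. Thus some $z\in\Gamma_\kappa$ has $d(x,z)=r_j$. Since $q(r_j)>\mu$, equations (4) and (5) and Lemma A.1 give $x\in\operatorname{int}K$.

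*Step 2: $\Omega_\kappa\subset K$.* Suppose first that $p,p'\in\operatorname{int}K$. Then the chord $\Omega_0$ lies in $\operatorname{int}K$. The set of $\kappa'\in[0,\kappa]$ with $\Omega_{\kappa'}\subset K$ is closed and contains $0$. By Step 1, each such $\Omega_{\kappa'}$ lies in $\operatorname{int}K$, so this set is also relatively open. It therefore contains $\kappa$.

In general, approximate $p,p'$ by interior points at distances $\ell_i\to\ell$, and use the curvatures $\min\{\kappa,\coth(\ell_i/2)\}$. The resulting regions lie in $K$ and converge to $\Omega_\kappa$. □

**Part (ii).** Passing to the span does not change the circumradius, so assume that $S$ spans $\mathbb H^n$, with $n\ge2$. Then $K=\overline{G_S}$ is convex with nonempty interior.

*Step 1: $K$ is unbounded.* Otherwise let $o$ and $R>R_*$ be the center and radius of its smallest enclosing ball. We have $o\in K$, since the center is unique and nearest-point projection to $K$ does not increase distances to points of $K$.

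Call the points of $K$ at distance $R$ from $o$ contact points. The origin of $T_o\mathbb H^n$ is a convex combination of unit vectors pointing to contact points, since otherwise a small move of $o$ would reduce the radius. Expanding the squared norm of this combination shows that two contact points $p,p'$ subtend an angle $\theta>\pi/2$. Their distance $\ell$ satisfies

$$\sinh^2(\ell/2)=\sinh^2R\,\sin^2(\theta/2)>\frac1{2q_*}>168.$$

Choose a plane $\Pi$ through $o,p,p'$ in which $K\cap\Pi$ has nonempty interior. If these three points are collinear, use a point of $K$ off their line. The enclosing sphere meets $\Pi$ in a circle of curvature $\coth R<\coth R_*$. By Lemma A.5, a point of this circle is interior to $K\cap\Pi$. This contradicts that the ball encloses $K$.

*Step 2: $K=\mathbb H^n$.* Choose $p\in\operatorname{int}K$ and $p'\in K$ with $d(p,p')>2R_*$. Apply Lemma A.5 to the semicircles in every plane through $p$ and $p'$. It shows that $K$ contains the ball with diameter $[p,p']$.

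If $K\ne\mathbb H^n$, take the largest concentric closed ball in $K$. Each point $x$ of its boundary is the midpoint of a semicircle in a plane through the center. By Lemma A.5, the ray from the center through $x$ continues in $K$ beyond $x$. The center is an interior point, so $x\in\operatorname{int}K$ by convexity. By compactness the ball can be enlarged, a contradiction.

So $G_S$ is dense, and therefore equals $\mathbb H^n$. □

### A.5. Proof for Proposition 4.4

Every simplex lies within distance $L$ of its base vertex, which gives the upper bound. For the lower bound it suffices to treat $\delta=\delta_1(S)\le\delta_k(S)$. We may assume $L/4-\log L-4>0$. Since $L\ge1$, this implies $L>16$.

The *height* $h(x)$ is the distance from $x$ to the line $pp'$, and the *foot* of $x$ is its nearest point on that line. For $x\in S$ the foot lies in $[p,p']$, because it is within $L$ of both endpoints. One endpoint is at least $L/2$ from the foot, so $\cosh h(x)\cosh(L/2)\le\cosh L$. Hence

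$$h(x)\le L/2+\log4\qquad(x\in S).\tag{7}$$

*Step 1: one simplex.* Suppose $s\in S$ has height at least $1$ and foot within distance $f$ of $p$. Its angle $\theta\le\pi/2$ with $[p,p']$ at $p$ satisfies

$$\sin\theta=\frac{\sinh h(s)}{\sinh d(p,s)}\ge\frac{\tanh h(s)}{\cosh f}\ge\tfrac34e^{-f}.$$

Consider the path $y_u=\exp_p((1-u)\log_pp'+u\log_ps)$ in $S_2(S)$, for $0\le u\le1/L$. It starts at $p'$ and satisfies $L-1\le d(p,y_u)\le L$. Its angle with $[p,p']$ at $p$ stays at most $\pi/2$. Since $d(p,s)\ge1$, the sine of this angle at $u=1/L$ is at least $\frac34e^{-f}L^{-2}$. Thus $\sinh h(y_{1/L})\ge\frac34e^{-f}L^{-2}\sinh(L-1)$, and so

$$h(y_{1/L})\ge L-f-2\log L-2.\tag{8}$$

*Step 2: apply it from both ends.* After swapping $p$ and $p'$ if necessary, the hypothesis supplies a point $s$ with $f=L/2$. If its path never reaches height $\delta+1$, then (8) gives $\delta>L/2-2\log L-3$, which suffices.

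Otherwise choose $y$ on the path with $h(y)=\delta+1$. By the triangle inequality, its foot is within $\delta+2$ of $p'$. Choose $s'\in S$ with $d(y,s')\le\delta$, so that $h(s')\ge1$. If the two feet are at distance $\Delta$, the distance formula in Fermi coordinates gives

$$\cosh\delta\ge\cosh h(y)\cosh h(s')\cosh\Delta-\sinh h(y)\sinh h(s')\ge\cosh(\delta+1)(\cosh\Delta-1).$$

Hence $\Delta<2$. Apply Step 1 to $s'$ from the endpoint $p'$, with $f=\delta+4$. The resulting point lies within $\delta$ of $S$, so (7) and (8) give

$$L-\delta-2\log L-6\le L/2+\log4+\delta.$$

Therefore $\delta\ge L/4-\log L-4$. □
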